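\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\title{False attractors of the projector-splitting iteration for arbitrarily strong contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank fixed point of a contraction can be computed by combining the fixed-point iteration with the projector-splitting retraction. We ask how small the contraction parameter $\delta$ must be to prevent the iterates from being attracted to a wrong limit. In rank $r$, the threshold for false attracting stationary points is $(1+o(1))\sqrt{\pi/\ln r}$. Affine maps attain this value asymptotically, and for them the zero initial guess fails. For false attracting cycles the threshold is zero in every rank $r\ge2$, and positive in rank one.
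\end{abstract}

\section{Introduction}
When a large matrix equation has a solution of low rank, an iterative solver can work with factored matrices, provided that each step is brought back to the low-rank manifold. The projector-splitting retraction \cite{LO} does this with two thin QR factorizations, and is a cheap substitute for the truncated SVD. In this paper we study what the substitution costs far from the solution.

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm and $\rho(\cdot)$ for the spectral radius. Let $\Phi$ be a \emph{$\delta$-contraction} of $\R^{n\times m}$,
$$
\|\Phi(X)-\Phi(X')\|\le\delta\|X-X'\|,\qquad 0<\delta<1,
$$
whose fixed point $X_*$ has rank at most $r$. Kolesnikov and Oseledets \cite{KO} studied the rank-$r$ iteration
\begin{equation}\label{eq:it}
Y_{k+1}=F(Y_k):=I(Y_k,\Phi(Y_k)-Y_k),
\end{equation}
where $I$ is the projector-splitting retraction. They established local convergence with rate $\delta$, and gave a nonlinear example with $\delta>0.8$ in which the limit is wrong. The wrong stationary point of that example exists for every $\delta$. In their experiment with $\delta=0.5$, however, it is unstable, and a small perturbation restores convergence.

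It is natural to ask whether this always happens: \emph{does a small enough $\delta$ make all wrong limits unstable?} There are two reasons to expect so. With the truncated SVD as the retraction, the triangle inequality gives $\|Y_{k+1}-X_*\|\le2\delta\|Y_k-X_*\|$, so $\delta<1/2$ implies global convergence. And if $\Phi$ is a gradient step, then $\delta<1/2$ excludes spurious local minima \cite{MZ,TZ}. Neither bound depends on the rank.

We show that the answer is positive only in rank one. For every $r\ge2$ and every $\delta>0$ the iteration can have an attracting cycle (Theorem~\ref{thm:cycle}), while for $r=1$ and $\delta\le1/100$ it cannot (Theorem~\ref{thm:one}). For stationary points there is a positive threshold $\delta_r$ in each rank, and our main result (Corollary~\ref{cor:main}) is
$$
\delta_r=(1+o(1))\sqrt{\frac{\pi}{\ln r}},\qquad r\to\infty .
$$
The examples for the upper bound are affine. They are Richardson iterations for linear systems with condition number arbitrarily close to one.

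The formula comes from a balance of two quantities. At a wrong stationary point, the curvature of the manifold adds a term of norm at least about $1/\delta$ to the linearized iteration. A nonsymmetric perturbation of norm $\delta$ can hide such a term from the spectrum up to the norm $(\delta/\pi)\ln r$, and no further.

\section{Derivative of the projector-splitting step}
Let $Y=U_0S_0V_0^\top$, where $U_0$ and $V_0$ have $r$ orthonormal columns, and let $Z=\Phi(Y)$. One step of \eqref{eq:it} is
\begin{equation}\label{eq:step}
U_1,S'=\mathrm{QR}(ZV_0),\qquad V_1,S_1^\top=\mathrm{QR}(Z^\top U_1),\qquad F(Y)=U_1S_1V_1^\top=U_1U_1^\top Z .
\end{equation}
We call $Y$ \emph{regular} if $Y$ and $ZV_0$ have rank $r$ and $\Phi$ is $C^1$ near $Y$. Near a regular point $F$ is a well-defined $C^1$ map of the manifold of rank-$r$ matrices. It depends only on $Z$ and on the row space of $Y$.

A \emph{false attractor} of period $N$ is a cycle of $F$ that consists of $N$ regular points different from $X_*$, at which the derivative of $F^N$ has spectral radius less than one. It attracts all nearby points, and sufficiently small perturbations of the steps do not release them. For $N=1$ we call it \emph{stationary}. We define $\delta_r$ as the infimum of those $\delta$ for which, for some $n$ and $m$, some $\delta$-contraction with a fixed point of rank at most $r$ has a stationary false attractor of rank $r$.

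If $Y$ is regular and $F(Y)=Y$, then \eqref{eq:step} shows that in suitable orthonormal bases
\begin{equation}\label{eq:blocks}
Y=\diag(A,0),\qquad \Phi(Y)=\diag(A,D),
\end{equation}
where $A$ is an invertible $r\times r$ matrix. We write a tangent vector $\left[\begin{smallmatrix}x_1&x_2\\x_3&0\end{smallmatrix}\right]$ as $(x_1,x_2,x_3)$. Let $Q$ be the compression of $\Phi'(Y)$ to the tangent space, so that $\|Q\|_2\le\delta$. Define an operator $K$ and its adjoint by
$$
Kx=(0,\,0,\,Dx_2^\top A^{-\top}),\qquad K^*x=(0,\,A^{-\top}x_3^\top D,\,0).
$$
The nonzero singular values of $K$ are the ratios $d_i/a_j$ of the nonzero singular values of $D$ and $A$.

\begin{lemma}\label{lem:J}
The derivative of $F$ at the stationary point \eqref{eq:blocks} is $J=(I+K^*)(K+Q)$.
\end{lemma}
\begin{proof}
Perturb $Y$ by $\eps x$, put $z=Qx$, and drop the terms of order $\eps^2$. The new row space is the range of $\left[\begin{smallmatrix}I\\ \eps x_2^\top A^{-\top}\end{smallmatrix}\right]$. The perturbed matrix $Z$ maps it to the range of $\left[\begin{smallmatrix}I\\ \eps yA^{-1}\end{smallmatrix}\right]$, where $y=z_3+Dx_2^\top A^{-\top}$. Hence
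$$
U_1U_1^\top=\begin{bmatrix}I&\eps A^{-\top}y^\top\\ \eps yA^{-1}&0\end{bmatrix}.
$$
Multiplication by the perturbed $Z$ gives $Jx=(z_1,\ z_2+A^{-\top}y^\top D,\ y)$.
\end{proof}

\section{Linear counter-example}
We start with a positive definite matrix whose large eigenvalues disappear under a small perturbation. It is built from a triangular Toeplitz matrix of the kind used by Kahan \cite{K73,K75}.

\begin{lemma}\label{lem:toep}
Let $q$ be an integer such that $\beta=\sqrt{\pi/\ln q}\le1/3$. There are real $q\times q$ matrices $H=H^\top\succeq\frac14I$ and $B$ with
$$
\|H\|_2\ge1/\beta,\qquad \|B\|_2\le\beta+3\beta^2,\qquad \rho\big(H(H+B)\big)=1/4 .
$$
\end{lemma}
\begin{proof}
Let $L_{ij}=1/(i-j)$ for $i>j$ and $L_{ij}=0$ otherwise. Put
$$
H=\tfrac12I+\tfrac{\beta}{2\pi}(L+L^\top),\qquad G=\tfrac{\beta}{2\pi}(L-L^\top).
$$
The Toeplitz matrix $(L+L^\top)/2$ has the symbol $-\ln|2\sin(\theta/2)|\ge-\ln2$, so $H\succeq\frac14I$. Its Rayleigh quotient at the vector of ones is $\sum_{j\le q}1/j-1\ge\ln q-1$. Therefore $\|H\|_2\ge(\beta/\pi)\ln q=1/\beta$.

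The doubly infinite matrix with entries $1/(i-j)$ and zero diagonal has operator norm $\pi$ (Hilbert's inequality). Thus $\|G\|_2\le\beta/2$. The sums of $1/((k-i)(k-j))$ over all integers $k>\max(i,j)$ and over all $k<\min(i,j)$ are equal, so
$$
(LL^\top-L^\top L)_{ij}=\sum_{k>q}\frac1{(k-i)(k-j)}-\sum_{k\le0}\frac1{(k-i)(k-j)} .
$$
Both terms on the right are Gram matrices lying between $0$ and $\pi^2I$. Consequently
$$
\|GH-HG\|_2=\frac{\beta^2}{2\pi^2}\|LL^\top-L^\top L\|_2\le\frac{\beta^2}2 .
$$
Set $B=2G+H^{-1}(GH-HG+G^2)$. Then $\|B\|_2\le\beta+3\beta^2$, and
$$
H(H+B)=(H+G)^2=\big(\tfrac12I+\tfrac\beta\pi L\big)^2
$$
is triangular with diagonal entries $1/4$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\beta=\sqrt{\pi/\ln(r-1)}\le1/3$. There is an affine $(\beta+3\beta^2)$-contraction of $\R^{(r+1)\times(r+1)}$ with a fixed point of rank $r$ and a stationary false attractor $Y_*$ of rank $r$. Moreover, $\rho(J)=1/4$ and $Y_*=\Phi(0)$.
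\end{theorem}
\begin{proof}
Take $H$ and $B$ from Lemma~\ref{lem:toep} with $q=r-1$. Let $\alpha\le\beta$ be the smallest eigenvalue of $H^{-1}$, and let $w$ be a corresponding unit eigenvector. Denote by $b(X)\in\R^{r-1}$ the first $r-1$ entries of the $r$-th column of $X$, and define
$$
\Phi(X)=\begin{bmatrix}H^{-1}-\alpha X_{rr}\,ww^\top&0&0\\ (B\,b(X))^\top&\beta X_{r+1,r+1}&0\\0&0&1/\beta\end{bmatrix}.
$$
The three variable blocks depend on disjoint sets of entries of $X$. Hence the Lipschitz constant is $\max(\alpha,\|B\|_2,\beta)\le\beta+3\beta^2$. The fixed point
$$
X_*=\diag(H^{-1}-\alpha ww^\top,\ 1,\ 1/\beta)
$$
has rank $r$. For $Y_*=\Phi(0)=\diag(H^{-1},0,1/\beta)$ we have $\Phi(Y_*)=\diag(H^{-1},1,1/\beta)$. After exchanging the last two coordinates this is \eqref{eq:blocks} with $A=\diag(H^{-1},1/\beta)$ and $D=1$. So $Y_*$ is a regular stationary point different from $X_*$.

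In the original coordinates, the $(r,r)$ entry of every tangent vector is zero. Therefore $Qx=(0,0,(\diag(B,0)x_2)^\top)$. By Lemma~\ref{lem:J}, $Jx$ depends only on $x_2$, and
$$
(Jx)_2=\diag\big(H(H+B),\ \beta^2\big)\,x_2 .
$$
This gives $\rho(J)=1/4$.
\end{proof}

\begin{remark}\rm
Both usual initializations fail in this example. The rank-$r$ truncated SVD of $\Phi(0)$ is $Y_*$. If $Y_0=0$ and $V_0$ is a uniformly random orthonormal frame, then $Y_*V_0$ has rank $r$ almost surely, and \eqref{eq:step} gives $Y_1=Y_*$.
\end{remark}

\section{Estimate for a perturbed positive matrix}
To prove that the example is optimal, we need a converse to Lemma~\ref{lem:toep}. It must have the exact constant, and it must not involve the dimension, since $n$ and $m$ are arbitrary. From now on $C\ge1$ and $0<c\le1$ denote absolute constants, which may change from line to line.

We use Stahl's theorem, formerly the BMV conjecture \cite{St,Er}. It states that for Hermitian matrices $H_1,H_2$ there is a nonnegative measure $\nu$ on $[\lambda_{\min}(H_2),\lambda_{\max}(H_2)]$ such that $\tr e^{H_1+\zeta H_2}=\int e^{\zeta s}\,d\nu(s)$. Both sides are entire in $\zeta$. Comparing $\zeta=\mathrm i$ with $\zeta=0$, we get
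\begin{equation}\label{eq:bmv}
\operatorname{Re}\tr e^{H_1+\mathrm iH_2}\ \ge\ \cos(\|H_2\|_2)\,\tr e^{H_1}\qquad\text{if }\|H_2\|_2\le\pi/2 .
\end{equation}

\begin{lemma}\label{lem:trace}
Let $S\succeq0$ have nonzero eigenvalues $s_1\ge\dots\ge s_N$, where $N\ge1$. Assume that $\|T\|_2\le\eps\le1$ and $\rho(S+T)\le1$. Then for $1\le\tau<\pi/(2\eps)$
$$
\cos(\tau\eps)\sum_{i=1}^Ne^{\tau s_i}\le CN\tau(1+s_1)e^{2\tau}.
$$
\end{lemma}
\begin{proof}
Put $m_j=\tr(S+T)^j-\tr T^j$. For $|z|<1$,
$$
\exp\Big(-\sum_{j\ge1}\frac{m_jz^j}j\Big)=\frac{\det(I-z(S+T))}{\det(I-zT)}=\det\big(I-z(I-zT)^{-1}S\big).
$$
For $|z|\le1/2$ we have $\|z(I-zT)^{-1}\|_2\le1$, so the last determinant has modulus at most $e^{\tr S}\le e^{Ns_1}$. The exponent on the left thus has real part at most $Ns_1$ on this disc, and it vanishes at $z=0$. Carath\'eodory's inequality for Taylor coefficients gives
\begin{equation}\label{eq:mom}
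|m_j|\le2Ns_1\,j\,2^j .
\end{equation}

Next we pass to a Krylov subspace. Let $x=\tau(1+s_1)$, $P=\lceil6x\rceil$ and $\mathcal V=\sum_{0\le i<P}T^i\operatorname{range}S$. Then $\dim\mathcal V\le7Nx$. Let $\widetilde S,\widetilde T$ be the compressions of $S,T$ to $\mathcal V$, and define $\widetilde m_j$ accordingly. The matrices $S$ and $\widetilde S$ have the same nonzero eigenvalues.

By cyclicity of the trace, $m_j$ is a sum of terms $\tr(T^{i_1}S\cdots T^{i_l}S)$ with all exponents less than $j$. Since $T^iS=\widetilde T^iS$ for $i<P$, we have $\widetilde m_j=m_j$ for $j\le P$. For all $j$, a telescoping sum gives $|\widetilde m_j|\le jNs_1(1+s_1)^{j-1}$. Using \eqref{eq:mom} for $j\le P$ and this bound for $j>P$, we obtain
\begin{align*}
\big|\tr e^{\tau(\widetilde S+\widetilde T)}\big|
&\le\big|\tr e^{\tau\widetilde T}\big|+\sum_{j\ge1}\frac{\tau^j|\widetilde m_j|}{j!}\\
&\le7Nxe^{\pi/2}+4Ns_1\tau e^{2\tau}+Ns_1\tau\sum_{i\ge P}\frac{x^i}{i!}\ \le\ CNxe^{2\tau}.
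\end{align*}
In the last step we used $x^i/i!\le(e/6)^i$ for $i\ge P$.

Finally, write $\widetilde T=T_1+\mathrm iT_2$, where $T_1,T_2$ are Hermitian with operator norm at most $\eps$. By \eqref{eq:bmv} and Weyl's inequality,
$$
\big|\tr e^{\tau(\widetilde S+\widetilde T)}\big|\ge\cos(\tau\eps)\tr e^{\tau(\widetilde S+T_1)}\ge e^{-\pi/2}\cos(\tau\eps)\sum_{i=1}^Ne^{\tau s_i}.
$$
The two bounds together prove the lemma.
\end{proof}

\section{Estimate for the contraction parameter}
In this section $Y\ne X_*$ is a regular stationary point, written as in \eqref{eq:blocks}, and $\kappa=\|K\|_2$. We first show that $K$ has large singular values, and compare their number with the total size of $K$.

\begin{lemma}\label{lem:count}
Let $\delta\le1/3$ and $\ell=1/\delta-2$. There is an integer $p\ge1$ such that at least $p^2$ singular values of $K$ are not less than $\ell$, and the sum of the squares of all its singular values is at most $rp\kappa^2/\delta$.
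\end{lemma}
\begin{proof}
Let $Z=\Phi(Y)$. We have $D\ne0$, because $X_*$ is the only fixed point of $\Phi$. Order the singular values of $A$ as $a_1\le\dots\le a_r$, and those of $D$, padded with zeros, as $d_1\ge d_2\ge\cdots$. The $r$ largest singular values of $Z$ are $\max(a_i,d_i)$, $i\le r$. The contraction property gives $\|Z-X_*\|\le\delta(\|D\|+\|Z-X_*\|)$. By the Eckart--Young theorem,
$$
\sum_{i\le r}\min(a_i,d_i)^2+\sum_{i>r}d_i^2\le\|Z-X_*\|^2\le\Big(\frac\delta{1-\delta}\Big)^2\|D\|^2 .
$$
The indices $i\le r$ with $d_i\ge\ell a_i$ form an initial segment $1,\dots,p$. Since $\ell\ge1$, the left side is at least $\ell^{-2}\sum_{i>p}d_i^2$. Also $\ell\delta/(1-\delta)\le1-\delta$. Hence $\sum_{i>p}d_i^2\le(1-\delta)\|D\|^2$, which implies $p\ge1$ and $\|D\|^2\le pd_1^2/\delta$.

For $i,j\le p$ we have $d_i/a_j\ge d_p/a_p\ge\ell$. Finally, $\kappa=d_1/a_1$, so $\sum_{i,j}d_i^2/a_j^2\le r\|D\|^2/a_1^2\le rp\kappa^2/\delta$.
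\end{proof}

The operator $J$ is quadratic in $K$. We bring it to the form required in Lemma~\ref{lem:trace} by taking a square root. This halves the perturbation.

\begin{lemma}\label{lem:root}
Let $\delta$ be sufficiently small, $t=\delta^{-2/3}$ and $\eps=\frac\delta2(1+6\delta^{1/3})$. Assume that $\rho(J)\le1$. Then there are matrices $S\succeq0$ and $T$ with $\|T\|_2\le\eps$ and $\rho(S+T)\le1$, such that the nonzero eigenvalues of $S$ are $\sqrt{k^2+t^2}-t$, where $k$ runs over the singular values of $K$ with $k\ge3/t$.
\end{lemma}
\begin{proof}
We may assume $t\ge3$. Write $J=J_0+RQ$, where $R=I+K^*$ and $J_0=RK$. The operator $K$ maps the $x_2$-space to the $x_3$-space. Each nonzero singular value $k$ therefore defines a plane, spanned by its right and left singular vectors, and these planes are mutually orthogonal. On such a plane
$$
J_0=\begin{bmatrix}k^2&0\\k&0\end{bmatrix},\qquad R=\begin{bmatrix}1&k\\0&1\end{bmatrix}.
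$$
On the orthogonal complement of all the planes, $J_0=0$ and $R=I$.

Call a plane \emph{active} if $k\ge3/t$. On the active planes put
$$
W=\begin{bmatrix}\sqrt{1+2/k^2}&0\\-\sqrt2/k&\sqrt2\end{bmatrix},\qquad
M=\begin{bmatrix}\sqrt{k^2+t^2}&0\\0&t\end{bmatrix},
$$
and on their orthogonal complement put $W=I$, $M=tI$. The inequality $y^2\le2(x/k)^2+2(y-x/k)^2$ shows that $\|W^{-1}\|_2\le1$. On an active plane, direct multiplication gives $WJ_0W^{-1}=\diag(k^2,0)$ and
$$
\|M^{-1}WR\|^2=\frac{k^2+3+4/k^2+2/t^2}{k^2+t^2}\le1 .
$$
On the complement of the active planes, $\|M^{-1}WR\|_2\le2/t\le1$ and $\|J_0\|_2\le5/t$. It follows that
$$
WJW^{-1}+t^2I=M(M+E),\qquad\|E\|_2\le\delta+5/t^2=\delta(1+5\delta^{1/3}).
$$
Thus $J+t^2I$ is similar to $M^2+M^{1/2}EM^{1/2}$.

Consider the map
$$
T\ \mapsto\ \int_0^\infty e^{-sM}\big(M^{1/2}EM^{1/2}-T^2\big)e^{-sM}\,ds .
$$
We have $M\succeq tI$ and $\int_0^\infty\|M^{1/2}e^{-sM}x\|^2ds=\|x\|^2/2$. By the Cauchy--Schwarz inequality, the image of $T$ has operator norm at most $\|E\|_2/2+\|T\|_2^2/(2t)$. For small $\delta$ the ball $\|T\|_2\le\eps$ is therefore mapped into itself, and by Brouwer's theorem it contains a fixed point $T$. This fixed point satisfies $MT+TM=M^{1/2}EM^{1/2}-T^2$, so $(M+T)^2$ is similar to $J+t^2I$.

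Every eigenvalue $\lambda$ of $M+T$ now satisfies $\operatorname{Re}\lambda\ge t-\eps>0$ and $|\lambda^2-t^2|\le1$. Hence $|\lambda-t|\le1/t\le1$, and we can take $S=M-tI$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\delta$ be less than a suitable absolute constant, and let $\Phi$ be a $\delta$-contraction with a fixed point $X_*$ of rank at most $r$. If \eqref{eq:it} has a regular stationary point $Y\ne X_*$ with $\rho(J)\le1$, then
$$
\ln r\ge\frac\pi{\delta^2}\big(1-C\delta^{1/3}\big).
$$
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:trace} to the matrices of Lemma~\ref{lem:root} with $\tau=\pi(1-\delta)/(2\eps)$. Then $\cos(\tau\eps)=\sin(\pi\delta/2)\ge\delta$. Lemma~\ref{lem:count} gives
$$
\kappa\ge\ell,\qquad1\le N\le t^2rp\kappa^2/\delta,\qquad 1+s_1\le2\kappa .
$$
The sum $\sum_ie^{\tau s_i}$ is at least $e^{\tau(\kappa-t)}$, and also at least $p^2e^{\tau(\ell-t)}$. We bound it below by the geometric mean of these two numbers and obtain
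$$
\delta\,p\,e^{\tau((\kappa+\ell)/2-t)}\le C\delta^{-1}t^2\tau\,rp\,\kappa^3e^{2\tau}.
$$
The factor $p$ cancels. The function $\kappa^{-3}e^{\tau\kappa/2}$ increases for $\kappa\ge\ell$, so we may replace $\kappa$ by $\ell$. Taking logarithms,
$$
\ln r\ge\tau(\ell-t-2)-C\ln(1/\delta).
$$
It remains to substitute $\tau=\pi\delta^{-1}(1-O(\delta^{1/3}))$ and $\ell-t-2=\delta^{-1}(1-O(\delta^{1/3}))$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together determine the threshold.

\begin{corollary}\label{cor:main}
We have $\delta_r>0$ for every $r$, and
$$
\delta_r=\sqrt{\frac\pi{\ln r}}\,\Big(1+O\big((\ln r)^{-1/6}\big)\Big),\qquad r\to\infty .
$$
The same formula holds if only affine contractions are admitted.
\end{corollary}

\begin{remark}\rm
The decay of $\delta_r$ is caused by nonsymmetry. Suppose that $Q=Q^*$, as for a gradient step, and put $\mathcal H=I-K-K^*-Q$. Since $K^2=0$, we have $I-J=(I+K^*)\mathcal H$. The standard identity for Gauss--Seidel splittings gives
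$$
\mathcal H-J^*\mathcal HJ=(I-J)^*(I+Q)(I-J)\succeq0 .
$$
If $\rho(J)<1$, this forces $\mathcal H\succeq0$, and hence $\kappa\le1+\delta$. By Lemma~\ref{lem:count} that is impossible for $\delta\le3/10$, in any rank.
\end{remark}

\section{Counter-example in fixed rank}
Below $\delta_r$ no wrong point attracts, but a wrong cycle still may. We first construct a rank-one cycle along which the singular value changes by an arbitrarily large factor. We then run copies of it in opposite phases. While one copy is small, it amplifies a weak record of the errors of the large ones, and the amplified record is used to cancel those errors.

\begin{lemma}\label{lem:ladder}
Let $1/h$ be a sufficiently large integer, let $M\ge10$ be an integer, and put $N=2M/h$ and $\alpha_k=\exp(-h^3\operatorname{dist}(k,N\mathbb Z))$. There are $N$-periodic sequences of unit vectors $v_k\in\R^{2M}$, numbers $\sigma_{k+1}\ge\alpha_k$ and square matrices $Z_k$ such that
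\begin{equation}\label{eq:lad1}
Z_kv_k=\alpha_kv_k,\qquad Z_k^\top v_k=\sigma_{k+1}v_{k+1},\qquad\|Z_k\|\le C/h .
\end{equation}
For $k\not\equiv l\pmod N$, the matrices $Y_k=\sigma_kv_{k-1}v_k^\top$ satisfy
\begin{equation}\label{eq:lad2}
\|Z_k-Z_l\|\le Ch\|Y_k-Y_l\|,\qquad\|Y_k-Y_l\|\ge ch\alpha_k .
\end{equation}
\end{lemma}
\begin{proof}
All indices and distances below refer to the circle $\R/2M\mathbb Z$. Let $\varphi$ be the centered cubic B-spline. It is nonnegative and $C^2$, it vanishes outside $(-2,2)$, and on the real line it satisfies $\sum_j\varphi(s-j)=1$ and $\sum_jj\varphi(s-j)=s$. Let $v(s)$ be the normalization of $\sum_j\varphi(s-j)e_j$. Then
\begin{equation}\label{eq:sin}
\sin\angle(v(s),v(s'))\ge c\min(1,\operatorname{dist}(s,s')).
\end{equation}
Indeed, the supports are disjoint if the distance is at least $4$. Otherwise both lie in a window of eight consecutive indices. In this window $s=\sum_jjv_j(s)/\sum_jv_j(s)$, and the right side is a uniformly Lipschitz function of a nonnegative unit vector.

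The vector
$$
p(s,h)=\frac{v(s+h)}{\langle v(s),v(s+h)\rangle}-v(s)
$$
is orthogonal to $v(s)$ and vanishes at $h=0$. For small $h$ its derivatives up to order two are bounded by absolute constants. Hence $\|p\|+\|\partial_sp\|\le Ch$.

Put $v_k=v(kh)$ and $\Lambda=\diag(e^{-h^2\operatorname{dist}(j,0)})$. Let $\Lambda_k$ be obtained from $\Lambda$ by replacing the diagonal entries on the support of $v_k$ with $\alpha_k$. Then $\|\Lambda\|\le C/h$ and $\|\Lambda_k-\Lambda\|\le Ch^2\alpha_k$. The choice
$$
Z_k=\Lambda_k+\alpha_kv_k\,p(kh,h)^\top,\qquad\sigma_{k+1}=\alpha_k/\langle v_k,v_{k+1}\rangle
$$
satisfies \eqref{eq:lad1}.

Let $\alpha=\max(\alpha_k,\alpha_l)$ and $d=\min(1,\operatorname{dist}(kh,lh))\ge h$. The bounds on $\Lambda_k$ and $p$ give $\|Z_k-Z_l\|\le C\alpha(h^2+hd)\le C\alpha hd$. On the other hand,
$$
\|Y_k-Y_l\|\ge\|Y_k(I-v_lv_l^\top)\|=\sigma_k\sin\angle(v_k,v_l),
$$
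and $\sigma_k\ge\alpha_{k-1}\ge\alpha_k/2$. By symmetry in $k,l$ and \eqref{eq:sin}, $\|Y_k-Y_l\|\ge c\alpha d$. This proves \eqref{eq:lad2}.
\end{proof}

\begin{theorem}\label{thm:cycle}
For every $r\ge2$ and every $\delta\in(0,1)$ there are $n$ and a $C^\infty$ $\delta$-contraction of $\R^{n\times n}$ for which \eqref{eq:it} has a false attractor of rank $r$. The fixed point $X_*$ has rank $r$ and equal nonzero singular values. The derivative of $F^N$ on the attractor, where $N$ is its period, is nilpotent.
\end{theorem}
\begin{proof}
\emph{The cycle.} Let $g=\delta/4$, and let $c,C$ be the constants of Lemma~\ref{lem:ladder}. Fix $h$ with $Ch\le g$ and put $\gamma=(C\sqrt r/h+1)/g$. These numbers do not depend on $M$, which will be chosen last. Let
$$
\R^n=(\R^{2M})^r\oplus\R^r\oplus\R^{n_1},\qquad n_1=r(2Mr+r).
$$
We call the last summand the \emph{memory}. Let $\mu=gch/\sqrt{n_1}$. Set $\mu_k=\mu$ if $N/2$ divides $k$, and $\mu_k=0$ otherwise. Define
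\begin{align*}
\bY_k&=\diag(Y_k,Y_{k+N/2},\dots,Y_{k+N/2},\ 0,\ 0),\\
\bZ_k&=\diag(Z_k,Z_{k+N/2},\dots,Z_{k+N/2},\ \gamma I_r,\ \mu_kI_{n_1}),\\
X_*&=\diag(0,\dots,0,\ \gamma I_r,\ 0).
\end{align*}
If $\mu_k\ne\mu_l$, then one of $\bY_k,\bY_l$ has a block $Y_0$, and $\|\bY_k-\bY_l\|\ge ch$ by \eqref{eq:lad2}. Lemma~\ref{lem:ladder} therefore gives
$$
\|\bZ_k-\bZ_l\|\le2g\|\bY_k-\bY_l\|,\qquad\|\bZ_k-X_*\|\le g\gamma\le g\|\bY_k-X_*\|,\qquad\|\bZ_k\|_2=\gamma .
$$

Let $Q_k$ be any $N$-periodic sequence of linear operators on $\R^{n\times n}$ of norm at most $2g=\delta/2$. Put $\Phi(X)=\bZ_k+Q_k(X-\bY_k)$ on a small ball around each $\bY_k$, and $\Phi(X)=X_*$ on a small ball around $X_*$. For small radii this map is $\delta$-Lipschitz. By Kirszbraun's theorem, a Lipschitz map on a subset of a Euclidean space with values in a Euclidean space extends to the whole space with the same constant \cite{Ki}. Convolution with a narrow even mollifier makes the extension smooth. It preserves the Lipschitz constant, and it does not change the affine pieces near their centers.

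By \eqref{eq:step} and \eqref{eq:lad1}, the points $\bY_k$ are regular and $F(\bY_k)=\bY_{k+1}$. It remains to choose the $Q_k$.

\emph{The linearized iteration.} Let $v_k^i\in\R^n$, $\alpha_k^i$ and $\sigma_k^i$ be the data of block $i=1,\dots,r$ at time $k$. Let $P_k$ be the orthogonal projector onto the complement of $v_k^1,\dots,v_k^r$. For a perturbation $\dot Y_k$ of $\bY_k$ put
$$
\xi_k^i=P_k\dot Y_k^\top v_{k-1}^i/\sigma_k^i,\qquad\text{so that}\qquad\sum_i\|\sigma_k^i\xi_k^i\|^2\le\|\dot Y_k\|^2 .
$$
For tangent $\dot Y_k$, the perturbed row space is spanned to first order by the vectors $v_k^i+\xi_k^i$. The step \eqref{eq:step} multiplies the row space by $Z^\top Z$. With $\dot Z_k=Q_k\dot Y_k$, this gives
\begin{equation}\label{eq:xi}
\alpha_k^i\sigma_{k+1}^i\,\xi_{k+1}^i=P_{k+1}\big(\bZ_k^\top\bZ_k\xi_k^i+\bZ_k^\top\dot Z_kv_k^i+\alpha_k^i\dot Z_k^\top v_k^i\big).
\end{equation}
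We set $Q_k=0$ except for $k=0,1,N/2,N/2+1$, and follow an arbitrary tangent vector from time $-1$.

\emph{Recording the error.} Let $k\in\{0,N/2\}$, and let $\mathcal I$ be the set of blocks with $\alpha_k^i=1$. It is $\{1\}$ for $k=0$ and $\{2,\dots,r\}$ for $k=N/2$. Choose a block $j\notin\mathcal I$. For this block $\alpha_k^j=e^{-h^2M}$. Since $\mu_{k-1}=0$ and $Q_{k-1}=0$, the memory components of all $\xi_k^i$ vanish.

Stack the remaining components of $\xi_k^i$, $i\in\mathcal I$, and pad them with zeros to form a vector $y$ in the memory. Define
$$
Q_k\dot Y_k=g\,y\,(v_k^j)^\top .
$$
Since $\sigma_k^i\ge1/2$ for $i\in\mathcal I$, we have $\|Q_k\|_2\le2g$. In \eqref{eq:xi} the third term vanishes for all $i$, and the second vanishes for $i\ne j$. Thus, for $i\in\mathcal I$, the vector $\xi_{k+1}^i$ is a linear function of $y$, and $\|\xi_{k+1}^i\|\le\gamma^2\|\xi_k^i\|$. The memory component of $\sigma_{k+1}^j\xi_{k+1}^j$ is
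$$
\Gamma y,\qquad\text{where}\quad\Gamma=g\mu e^{h^2M}.
$$
Hence $y$ is recovered from $\dot Y_{k+1}$ by a linear map of norm at most $1/\Gamma$.

\emph{Cancelling the error.} The vectors
$$
\zeta^i=\bZ_{k+1}^\top\bZ_{k+1}\xi_{k+1}^i/\alpha_{k+1}^i,\qquad i\in\mathcal I,
$$
are linear functions of $y$, and $\sum_i\|\zeta^i\|^2\le(2\gamma^4\|y\|)^2$. Using the recovered $y$, define
$$
Q_{k+1}\dot Y_{k+1}=-\sum_{i\in\mathcal I}v_{k+1}^i(\zeta^i)^\top .
$$
Then $\|Q_{k+1}\|_2\le2\gamma^4/\Gamma$. Since $\mu$ decays only as $M^{-1/2}$, we have $\Gamma\to\infty$ as $M\to\infty$. We fix $M$ so large that $\|Q_{k+1}\|_2\le2g$.

Consider \eqref{eq:xi} at time $k+1$. The second term lies in the span of $v_{k+2}^1,\dots,v_{k+2}^r$ and is removed by $P_{k+2}$. For $i\in\mathcal I$ the third term cancels the first, so $\xi_{k+2}^i=0$. For $i\notin\mathcal I$ the third term is zero. If in addition $\xi_k^i=0$, then $\xi_{k+1}^i$ lies in the memory, and $\xi_{k+2}^i=0$ because $\mu_{k+1}=0$.

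Taking $k=0$ we get $\xi_2^1=0$, and hence $\xi_{N/2}^1=0$. Taking $k=N/2$ we then get $\xi_{N/2+2}^i=0$ for all $i$. Since also $Q_{N/2+2}=0$, neither the row space nor the value of $\Phi$ is perturbed at this time. Therefore $\dot Y_{N/2+3}=0$, and the derivative of $F^N$ at $\bY_{-1}$ is zero. At the other points of the cycle the derivative has the same eigenvalues.
\end{proof}

\section{Rank-one case}
The preceding construction needs two singular values. With only one, a small $\delta$ is sufficient. The inequality $\|Y_{k+1}\|\le\|X_*\|+\delta(\|Y_k\|+\|X_*\|)$ shows that for $\delta<1/3$ and $X_*\ne0$, every trajectory enters the ball $\|Y\|\le2\|X_*\|$ and stays there. For $X_*=0$ it gives convergence at once.

\begin{theorem}\label{thm:one}
Let $r=1$, $X_*\ne0$ and $\delta\le1/100$. For almost every rank-one $Y_0$ with $\|Y_0\|\le2\|X_*\|$, the iterates converge to $X_*$, whatever choices are made in degenerate QR factorizations. In particular, there are no false attractors.
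\end{theorem}
\begin{proof}
After scaling and rotation, $X_*=e_1e_1^\top$. The matrices $H_k=\Phi(Y_k)-X_*$ have norm at most $\theta=0.03$. Denote the unit vectors $V_0,U_1,V_1,U_2,\dots$ by $w_0,w_1,\dots$, and put $x_j=\langle w_j,e_1\rangle$, $G_{2k}=H_k$ and $G_{2k+1}=H_k^\top$. With a suitable choice of signs, \eqref{eq:step} becomes
\begin{equation}\label{eq:one}
z_j:=x_je_1+G_jw_j=\lambda_jw_{j+1},\quad\lambda_j\ge0,\qquad Y_{k+1}=w_{2k+1}z_{2k+1}^\top .
\end{equation}
If $|x_j|>2\theta$, then $\sin\angle(w_{j+1},e_1)\le\|G_j\|/|x_j|\le1/2$. By induction, $|x_i|\ge\sqrt3/2$ for all $i>j$. For large $k$ we then have
$$
\|Y_{k+1}-X_*\|\le\|H_k\|+\sin\angle(w_{2k+1},e_1)\le3\|H_k\|\le3\delta\|Y_k-X_*\|,
$$
and the iterates converge. Call a trajectory \emph{bad} if $|x_j|\le2\theta$ for all $j$. On a bad trajectory $\lambda_j\le3\theta$.

Take two bad trajectories. Denote their differences by $\Delta$ and their half-sums by a bar. Suppose that
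\begin{equation}\label{eq:cone}
\Delta x_j\ne0,\qquad\|\Delta w_j\|\le2|\Delta x_j|,\qquad\|\Delta G_j\|\le0.04\,|\Delta x_j| .
\end{equation}
Then $\|\Delta z_j-\Delta x_je_1\|\le0.1|\Delta x_j|$. In the identity $\Delta z_j=\bar\lambda_j\Delta w_{j+1}+\Delta\lambda_j\bar w_{j+1}$ the two terms are orthogonal. Moreover, $|\Delta\lambda_j|\le\|\Delta z_j\|$ and $|\bar x_{j+1}|\le2\theta$. Therefore
$$
\bar\lambda_j\|\Delta w_{j+1}\|\le1.1|\Delta x_j|,\qquad
\bar\lambda_j|\Delta x_{j+1}|\ge(0.9-2.2\theta)|\Delta x_j|\ge0.8|\Delta x_j| .
$$
This gives $|\Delta x_{j+1}|\ge8|\Delta x_j|$ and $\|\Delta w_{j+1}\|\le2|\Delta x_{j+1}|$. For even $j$ we have $\|\Delta G_{j+1}\|=\|\Delta G_j\|$, and for odd $j$
$$
\|\Delta G_{j+1}\|\le\delta\big(\|\Delta z_j\|+3\theta\|\Delta w_j\|\big)\le0.04\,|\Delta x_j| .
$$
So \eqref{eq:cone} holds for $j+1$. By induction $|\Delta x_j|\to\infty$, which is impossible. Thus two bad trajectories never satisfy \eqref{eq:cone}.

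Write $Y_0=yw_0^\top$, where $\|y\|\le2$, $w_0=x_0e_1+\sqrt{1-x_0^2}\,\omega$, and $\omega\perp e_1$ is a unit vector. Two such points with the same $y,\omega$ and different $x_0\in[-2\theta,2\theta]$ satisfy \eqref{eq:cone} for $j=0$. Hence, for fixed $y$ and $\omega$, at most one $x_0$ admits a bad trajectory. The set of pairs $(y,w_0)$ that admit one is closed, by a diagonal argument applied to \eqref{eq:one}. By Fubini's theorem it has measure zero.
\end{proof}

\section{Related work}
The iteration \eqref{eq:it}, its local analysis and the first example with a wrong limit are due to Kolesnikov and Oseledets \cite{KO}. For linear contractions they observed a staircase pattern of convergence outside the region covered by their theorem, and proposed to find conditions that guarantee it. By Theorem~\ref{thm:upper}, no rank-independent bound on $\delta$ is such a condition.

The global results known to us for rank-constrained problems of this type concern gradient maps $\Phi(X)=X-\nabla f(X)$, or use the truncated SVD. Ha, Liu and Barber \cite{HLB} exclude spurious second-order stationary points for $\delta<1/3$. McRae and Zhang \cite{MZ} give the sharp threshold, which is $1/2$ when $r=\operatorname{rank}X_*$. T.~Zhang \cite{TZ} proves global linear convergence of SVD-projected gradient descent, with a suitable step size, up to this threshold. The Eckart--Young argument in our Lemma~\ref{lem:count} is close to that of \cite[Lemma~3.2]{TZ}, which bounds the largest ratio $d_i/a_j$. Escape from strict saddles on manifolds is studied in \cite{HLZ}. Spurious minima for arbitrarily small $\delta$ are known when nonnegativity constraints are added \cite{RZ}. In our examples the only constraint is the rank.

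The curvature terms $K$ and $K^*$ appear in the local analysis of alternating least squares by Oseledets, Rakhuba and Uschmajew \cite[Lemma~3.1]{ORU}. Kahan \cite{K73,K75} showed that a non-Hermitian perturbation can move the eigenvalues of a Hermitian matrix by its norm times a logarithm of the dimension, and not by more. Lemmas~\ref{lem:toep} and \ref{lem:trace} are versions of this phenomenon. What they add is the product $H(H+B)$, a bound in terms of the rank in place of the dimension, and matching constants.

The idea behind Theorem~\ref{thm:cycle} comes from smooth dynamics. Along a long periodic orbit on which no direction dominates the others, small changes of the derivative can create a sink or a source \cite{Ma,BDP}. The proof of Theorem~\ref{thm:one} is an invariant cone argument, as in the stable manifold theorem.

\section{Conclusions and perspectives}
Replacing the truncated SVD by projector splitting changes the global behaviour of the fixed-point iteration, however strong the contraction is. Wrong stationary points can attract once $\delta$ exceeds about $\sqrt{\pi/\ln r}$, and wrong cycles can attract for every $\delta$ as soon as $r\ge2$.

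These are worst-case results. For small $\delta$ a stationary false attractor requires a rank of about $e^{\pi/\delta^2}$, so Theorem~\ref{thm:lower} is also a guarantee for moderate ranks. The cycles of Theorem~\ref{thm:cycle} use nonlinear maps and matrices whose size grows as $\delta\to0$, and we have not estimated their basins. We leave open whether affine contractions with arbitrarily small $\delta$ can have false attractors in a fixed rank. The exact threshold in rank one is also open; the constant $1/100$ was not optimized.

\end{document}
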